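# On the Fragility of the Gap between Multi-modal and Single-modal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) explain the advantage of multi-modal contrastive learning through the signal-to-noise ratio (SNR). When $n\cdot\mathrm{SNR}^2=\Theta(1)$, their single-modal ReLU encoder memorizes noise, and a stronger second modality rescues it. We determine how far this signal requirement can be lowered. Multiply the loss of one class, or its noise variance, by $1+\delta$. We prove a sharp transition at
$$\delta_*=\frac{\log\log n}{2\log(1/\alpha)}=o(1),$$
where $\alpha$ is the scale of the initial noise pre-activations. Below $\delta_*$, the encoder memorizes the training set, and every linear head has error at least $1/4-o(1)$ even on polynomially strong signals. Above $\delta_*$, the negative pairs deactivate the noise of an entire class in every neuron. Single-modal gradient descent then attains, up to $o(1)$, the smallest downstream error of any encoder of this architecture, however wide and however trained. The in-distribution error vanishes exactly when $\|\mu\|/\sigma_\xi\to\infty$, a condition that involves neither the dimension nor a second modality.

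## 1 Introduction

Contrastive pre-training takes its positive pairs either from augmentations of one input [3] or from two modalities, as in CLIP [2]. Huang et al. [1] compare the two approaches in a model where each input has a signal patch $y\mu$ and a Gaussian noise patch. They work at signal strength $\|\mu\|\asymp\sigma_\xi\sqrt{d/n}$. They conclude that single-modal training fails downstream, while training with a second modality whose signal is at least $2.66$ times stronger succeeds.

This leaves two questions open. How weak a signal can contrastive training learn in this model? And how stable is the single-modal failure?

Both answers come from a particular feature of the objective in [1]: the negatives of a sample carry the opposite label. Inside each neuron, the noise activations of the two classes therefore erode one another. With exactly symmetric classes, both retain some activations, and a wide network memorizes every sample. We show that a vanishing asymmetry lets one class eliminate the other from all neurons. The eliminated class can then lower its loss only through the signal. Our contributions are as follows.

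- **An optimal signal requirement.** With an $o(1)$ asymmetry, single-modal learning has vanishing error as soon as $n\cdot\mathrm{SNR}^2\gg n/d$. This lowers the requirement of the multi-modal guarantee in [1] by a factor of almost $d/n$.
- **A matching lower bound.** For a test signal $\nu$, every encoder with a linear head has error at least $\frac12Q(\|\nu\|/\sigma_\xi)$, where $Q$ is the Gaussian tail. The single-modal encoder attains this value up to $o(1)$, so no second modality can improve on it asymptotically.
- **A sharp threshold.** We find the necessary asymmetry together with its leading constant. The result covers both the data of [1] with a reweighted loss, and the algorithm of [1] on classes with slightly different noise levels.

## 2 Related Work

**Training Dynamics of Contrastive Learning.** The closest work is [1], from which we take the data model, encoder and loss. It treats $\delta=0$. Wen and Li [4] analyze feature learning by single-modal ReLU encoders, and [6, 7] analyze multi-modal objectives. Tian [5] shows that contrastive training of one ReLU node eliminates coordinates until a single one survives. Our mechanism is related, but it acts on training samples and must remove the same class from every neuron. Liao et al. [8] show that imbalanced feature frequencies degrade contrastive representations. The asymmetry studied here improves them.

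**Learning at Low SNR.** Our weight decomposition is due to Cao et al. [9]. For supervised ReLU networks trained by gradient descent, Kou et al. [10] find the threshold $n\|\mu\|^4\asymp\sigma_\xi^4d$. Sharpness-aware minimization succeeds when $\|\mu\|\ge\widetilde\Omega(\sigma_\xi)$, because its perturbation deactivates noise [11]. Label noise gradient descent succeeds at low SNR when the noise is orthogonal to the signal, while its training loss stays of constant order [12]. We use plain gradient descent on a fixed objective, reach small training loss, and obtain the exact limiting error.

**Reweighting and Class-dependent Noise.** For supervised interpolating classifiers with exponentially tailed losses, importance weights often have no asymptotic effect [13, 14, 15]. Here weights of size $1+o(1)$ decide the outcome. Xu and Chen [16] show that supervised networks can use class-dependent noise as a feature. Our test noise is the same for both classes, so it cannot be used in that way.

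## 3 Problem Setting

**Notation.** Write $[z]_+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$. On $\mathbb R^m$ we also use $\langle a,b\rangle_m=\frac1m\sum_ra_rb_r$ and its norm $\|\cdot\|_m$. For $g\sim\mathcal N(0,1)$, let
$$Q(\theta)=\mathbb P(g>\theta),\qquad \Psi(\theta)=\mathbb E[g-\theta]_+,\qquad H(\theta)=\tfrac12\mathbb E[g-\theta]_+^2 .$$
Limits are taken as $n\to\infty$, and $\ell=\log\log n$. Constants $C$ depend only on the fixed constants $c,K,\beta$ introduced below.

**Data Model.** There are $n$ independent samples $x_i=(y_i\mu,\xi_i)\in\mathbb R^{2d}$. The label $y_i$ is uniform on $\{\pm1\}$, and $\xi_i\sim\mathcal N(0,\varsigma_i^2\sigma_\xi^2I)$. Sample $i$ has loss weight $\omega_i$. We set $(\omega_i,\varsigma_i)=(1,1)$ in class $-$ and $(\omega_i,\varsigma_i)=(\omega,\varsigma)$ in class $+$, where $\omega,\varsigma\ge1$. The *asymmetry* $\delta$ is defined by
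$$1+\delta=\omega\varsigma^2 .$$
Taking $\varsigma=1$ gives the data of [1], and taking $\omega=1$ gives its loss.

### 3.1 Single-modal Contrastive Learning

The encoder $\mathbf h$ has coordinates $\sum_{k=1}^2[\langle w_r,x^{(k)}\rangle]_+$ for $r\in[m]$. With $\mathrm{sg}$ denoting stop-gradient, the similarity is
$$\mathrm{Sim}(x,x')=\frac1m\sum_{r=1}^m\sum_{k=1}^2[\langle w_r,x^{(k)}\rangle]_+\,\mathrm{sg}\big([\langle w_r,x'^{(k)}\rangle]_+\big).$$
The positive of $x_i$ is $\widehat x_i=(y_i\mu,\xi_i+\epsilon_i)$, with independent $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2I)$. Its negatives are all samples of the opposite label. Put $F_{i0}=\mathrm{Sim}(x_i,\widehat x_i)/\tau$ and $F_{ij}=\mathrm{Sim}(x_i,x_j)/\tau$. The loss is
$$\mathcal L(W)=\frac1n\sum_i\omega_i\mathcal L_i,\qquad \mathcal L_i=\log\Big(1+\sum_{j:\,y_j\ne y_i}e^{F_{ij}-F_{i0}}\Big).$$
We run gradient descent with step $\eta$ from independent $w_r^{(0)}\sim\mathcal N(0,\sigma_0^2I)$. The ReLU derivative at $0$ is taken to be $0$.

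### 3.2 Downstream Task Evaluation

A test input is $x=(y\nu,\zeta)$, with $y$ uniform and $\zeta\sim\mathcal N(0,\sigma_\xi^2I)$ independent of $y$. We evaluate the best linear head:
$$\mathcal E_\nu(W)=\inf_{a\in\mathbb R^m}\mathbb P\big(y\langle a,\mathbf h(x)\rangle\le0\big).$$
The theorems concern $\nu=\kappa\mu$ with $\kappa>0$. This includes the training signal and the weakened signal used in the synthetic experiment of [1].

## 4 Main Results

Define
$$\mathrm{SNR}=\frac{\|\mu\|}{\sigma_\xi\sqrt d},\qquad \alpha=\sigma_0\sigma_\xi\sqrt{d/\tau},\qquad \bar\eta=\frac{\eta\sigma_\xi^2d}{nm\tau},\qquad L=\log\frac1\alpha .$$

**Assumption 4.1.** For fixed constants $c\in(0,1/4]$ and $K>3$:

1. $m\ge n^c$, $\alpha\le n^{-c}$ and $n^3m\alpha^{-2}\le d\le n^K$.
2. $\bar\eta\le n^{-c}$.
3. $\sigma_\epsilon\le n^{-c}\min\{\sigma_\xi,\alpha\|\mu\|\}$.
4. $\|\mu\|\ge c\sigma_\xi$ and $n\cdot\mathrm{SNR}^2\le1.8$.
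5. $0\le\delta\le1/20$.

Conditions (1)–(3) are polynomial versions of the overparameterization, initialization, step size and augmentation conditions of [1]. They imply $L\asymp\log n$. The upper bound in (4) is the one used in the single-modal proof of [1], and the lower bound allows $n\cdot\mathrm{SNR}^2$ to be of order $n/d$. Set
$$T_0=\Big\lceil\frac{10K\log n}{\bar\eta\,n\,\mathrm{SNR}^2}\Big\rceil,\qquad T^*=\lfloor n^{2K}/\bar\eta\rfloor .$$
Since $K$ is arbitrary, $\bar\eta T^*$ covers any polynomial training horizon.

**Proposition 4.2 (Lower Bound for All Encoders).** For any width, weights $W$ and test signal $\nu$, let $P_W$ be the projection onto the span of the neurons. Then
$$\mathcal E_\nu(W)\ge\tfrac12Q(\|P_W\nu\|/\sigma_\xi)\ge\tfrac12Q(\|\nu\|/\sigma_\xi).$$

The bound applies to multi-modally trained encoders as well. It also explains why we keep $\|\nu\|$ as a parameter. For $\nu$ parallel to $\mu$, the condition $\langle\nu,\mu\rangle=O(\|\mu\|^2d^{-1/2})$ in [1] forces $\|\nu\|/\sigma_\xi\to0$, and then no encoder succeeds.

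**Theorem 4.3 (Below the Threshold).** Suppose Assumption 4.1 holds and $\delta\le\beta\ell/L$ for a fixed $\beta\in(0,1/2)$. With probability $1-o(1)$:

1. For every $T\in[2T_0,T^*]$, some $t\in[T/2,T]$ has $\mathcal L(W^{(t)})\le CT_0\log n/T$.
2. For every $t\le T^*$ and every $\nu=\kappa\mu$,
$$\mathcal E_\nu(W^{(t)})\ge\frac12Q\Big(7\alpha^{-0.55\,n\,\mathrm{SNR}^2}\sqrt{\frac md}\,\frac{\|\nu\|}{\sigma_\xi}\Big).$$

In particular, the error is at least $1/4-o(1)$ whenever $\|\nu\|\le n\sigma_\xi$. If $n\cdot\mathrm{SNR}^2=O(1/\log n)$, the same holds for all $\|\nu\|=o(\sigma_\xi\sqrt{d/m})$.

**Theorem 4.4 (Above the Threshold).** Suppose Assumption 4.1 holds and $\delta\ge\beta\ell/L$ for a fixed $\beta>1/2$. Let $\nu=\kappa\mu$ with $\kappa/\alpha\to\infty$. With probability $1-o(1)$:

1. The training guarantee of Theorem 4.3 holds.
2. Uniformly over $t\in[T_0,T^*]$,
$$\mathcal E_\nu(W^{(t)})=\tfrac12Q(\|\nu\|/\sigma_\xi)+o(1).$$

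For example, take the data of [1] with $m=n$, $d=n^6$, $\alpha=\bar\eta=1/n$, $\sigma_\epsilon=\sigma_\xi/n^2$, $\|\mu\|=\sigma_\xi\log n$ and $\nu=\mu$. Give one class the weight $1+\beta\log\log n/\log n$. For $\beta=0.49$ the error is at least $1/4-o(1)$, and for $\beta=0.51$ it tends to zero. Both runs reach vanishing training loss.

## 5 Proof Roadmap

Divide the inputs by $\sigma_\xi\sqrt d$ and multiply the weights by $\sigma_\xi\sqrt{d/\tau}$. From now on,
$$\tau=1,\qquad \sigma_\xi=d^{-1/2},\qquad \sigma_0=\alpha,\qquad \|\mu\|=\mathrm{SNR},\qquad \eta=nm\bar\eta .$$
We omit the time index when it is clear. Define
$$A_r=\langle w_r,\mu\rangle,\qquad u_{ri}=\langle w_r,\xi_i\rangle,\qquad h_{ri}=[u_{ri}]_+,\qquad b_{ri}=\langle w_r,\epsilon_i\rangle .$$
Dropping the index $r$ gives a vector in $\mathbb R^m$. Let $S_y=\|[yA]_+\|_m^2$ and $N_i=\|h_i\|_m^2$. Negatives have the opposite label, so
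$$F_{i0}=S_{y_i}+\langle h_i,[u_i+b_i]_+\rangle_m,\qquad F_{ij}=\langle h_i,h_j\rangle_m .$$
Let $p_{ij}=e^{F_{ij}-F_{i0}-\mathcal L_i}$ be the softmax weight of the negative $j$ for sample $i$. Let $p_i=\sum_jp_{ij}=1-e^{-\mathcal L_i}$ and $\eta_i=\bar\eta\omega_i\varsigma_i^2$.

**Lemma 5.1.** We have
$$w_r=w_r^{(0)}+(\gamma_r^+-\gamma_r^-)\frac{\mu}{\|\mu\|^2}+\sum_i\rho_{ri}\frac{\xi_i}{\varsigma_i^2}.$$
The coefficients start at zero. One step adds $\lambda_y[yA_r]_+$ to $\gamma_r^y$ and adds $\eta_iG_{ri}$ to $\rho_{ri}$, where
$$\lambda_y=\bar\eta\|\mu\|^2\sum_{i:\,y_i=y}\omega_ip_i,\qquad G_{ri}=\mathbf 1\{u_{ri}>0\}\Big(p_i[u_{ri}+b_{ri}]_+-\sum_jp_{ij}h_{rj}\Big).$$

*Proof.* Differentiation gives $-\eta\nabla_{w_r}\mathcal L=\bar\eta\sum_i\omega_i\big(p_i[y_iA_r]_+y_i\mu+G_{ri}\xi_i\big)$. ∎

We track a signal gain $\Pi_y$, a noise scale $Y_i$, and the accumulated erosion $\Theta_{ri}$ caused by the negatives:
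$$\Pi_y^{(t)}=\prod_{k<t}(1+\lambda_y^{(k)}),\qquad Y_i^{(t)}=\alpha\varsigma_i\prod_{k<t}(1+\eta_ip_i^{(k)}),\qquad \Theta_{ri}^{(t)}=\sum_{k<t}\frac{\eta_i\sum_jp_{ij}^{(k)}h_{rj}^{(k)}}{Y_i^{(k+1)}} .$$
All three are nondecreasing. Lemma B.3 shows that $h_{ri}\approx Y_i[g_{ri}-\Theta_{ri}]_+$, where the $g_{ri}$ are independent standard Gaussians coming from the initialization. We call a time *regular* if $F_{ij}\le N_i/2+1$ for all pairs with $y_i\ne y_j$.

**First Stage: Attrition between the classes.** Let $s=\bar\eta t$ and $\Lambda(s)=\varsigma e^{\delta s}$. The erosion of each class follows the system
$$\theta_+'=\frac{1+\delta}{\Lambda}\Psi(\theta_-),\qquad \theta_-'=\Lambda\Psi(\theta_+),\qquad \theta_\pm(0)=0. \tag{1}$$
For $\delta=0$, the difference $H(\theta_+)-H(\theta_-)$ is conserved. This is an analogue of Lanchester's square law of attrition [17], and we analyze (1) by perturbing it. With $\beta$ taken from the theorem being proved, the first stage ends at
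$$t_1=\big\lfloor\bar\eta^{-1}\min\{L-\ell^5,\ \beta\ell/\delta\}\big\rfloor,\qquad s_1=\bar\eta t_1,$$
where $\beta\ell/0=\infty$.

**Lemma 5.2.** For $s\le s_1$, we have $Q(\theta_\pm(s))\le C\ell^3/(1+s)$. Moreover,
$$\theta_+(s_1)\le C\ell^4,\qquad \frac{e^{\delta s_1}-e^\delta}{25}\le\theta_-(s_1)\le C\ell^4(\log n)^\beta .$$

**Lemma 5.3.** With probability $1-o(1)$, every $t\le t_1$ is regular and satisfies, for all $r$ and $i$,
$$p_i=1-O(1/n),\qquad \Pi_\pm\le\alpha^{-0.55n\|\mu\|^2}\le1/\alpha,$$
$$Y_i=(1+O(n^{-c/2}))\,\alpha\varsigma_ie^{\eta_it},\qquad |\Theta_{ri}-\theta_{y_i}(s)|\le(\log n)^{-2}.$$

**Second Stage: Survival or elimination.** The largest $g_{ri}$ is of order $\sqrt{\log n}$. Comparing it with $\theta_-(s_1)$ gives the critical value $\beta=1/2$.

For $\beta<1/2$, each sample survives in an $n^{-o(1)}$ fraction of the neurons. Appendix D shows that all later erosion is negligible, so the noise fits the training set and the signal gain stays small.

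For $\beta>1/2$, class $-$ is eliminated from every neuron. The growing signal could reactivate it, because $\mu$ and $\xi_i$ are not orthogonal. Appendix E shows that the surviving activations of class $+$ prevent this.

## 6 Conclusions

In the model of [1], single-modal noise memorization depends on a nearly exact symmetry between the classes. It persists below the asymmetry $\log\log n/(2\log(1/\alpha))$. Above that level, single-modal gradient descent produces an asymptotically optimal encoder, and the signal requirement drops to the necessary condition $\|\mu\|/\sigma_\xi\to\infty$.

# Appendix

## A Limitations

The results are asymptotic and involve iterated logarithms. They do not locate the transition at practical sample sizes, and we report no experiments. Conditions (1)–(3) impose polynomial margins where [1] mostly imposes logarithmic ones. As in [1], labels are used to choose negatives. We evaluate the best linear head and do not study how to estimate it. The critical case $\beta=1/2$ and the effect of asymmetry on multi-modal training remain open.

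## B Preliminary Lemmas

*Proof of Proposition 4.2.* Fix a head $a$ and let $v=\frac12\sum_ra_rw_r$. The standard identity $[z]_+=(z+|z|)/2$ gives
$$\langle a,\mathbf h(x)\rangle=\langle v,y\nu+\zeta\rangle+V(\zeta),$$
where $V$ is even and does not depend on $y$. The vector $\zeta'=y\zeta$ is independent of $y$, and
$$y\langle a,\mathbf h(x)\rangle=\langle v,\nu+\zeta'\rangle+yV(\zeta').$$
Given $\zeta'$, the last term is nonpositive with probability at least $1/2$. Since $\langle v,\nu\rangle\le\|v\|\|P_W\nu\|$, the first term is nonpositive with probability at least $Q(\|P_W\nu\|/\sigma_\xi)$. ∎

Throughout the remaining proofs, $n$ is large and
$$\iota=n^{-c/2},\qquad \Delta=\alpha\iota .$$
Assumption 4.1(1) gives
$$n\sqrt{m/d}\,\log^3n=o(\Delta). \tag{2}$$
Put $v_{ri}=u_{ri}^{(0)}+\rho_{ri}$, $E_{ij}=\langle\xi_i,\xi_j\rangle/\varsigma_j^2-\mathbf 1\{i=j\}$ and $\phi_i=\langle\mu,\xi_i\rangle/\|\mu\|^2$. By Lemma 5.1,
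$$u_{ri}=v_{ri}+\sum_{j=1}^nE_{ij}\rho_{rj}+(\gamma_r^+-\gamma_r^-)\phi_i . \tag{3}$$

**Lemma B.1.** There are independent standard Gaussians $g_{ri}$, for $r\in[m]$ and $0\le i\le n$, which are independent of the data and satisfy the following with probability $1-o(1)$.

1. Each class has size $n_y=(1/2+o(1))n$. At least $n/5$ samples of class $+$ have $\phi_i\le0$.
2. $|E_{ij}|$ and $\|\mu\||\phi_i|$ are at most $C\sqrt{\log n/d}$. In particular, $|\phi_i|\le C\sqrt{\log n}$.
3. $|\langle\epsilon_i,z\rangle|\le C\sigma_\epsilon\|z\|\sqrt{\log n}$ for every $z\in\{\mu,\xi_j,w_r^{(0)}\}$.
4. $|u_{ri}^{(0)}-\alpha\varsigma_ig_{ri}|\le\Delta$, $\big|A_r^{(0)}-\alpha\|\mu\|g_{r0}\big|\le\Delta\|\mu\|$ and $\max_{r,i}|g_{ri}|\le C\sqrt{\log n}$.
5. For each $y$, at least $m/10$ neurons have $yg_{r0}\ge1$. Also $\frac1m\sum_rg_{r0}^2\le2$.
6. For all $r$, $y$ and $\theta\ge-1$, we have $\big|n_y^{-1}\sum_{j:\,y_j=y}[g_{rj}-\theta]_+-\Psi(\theta)\big|\le n^{-1/3}$.
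7. $\|w_r^{(0)}\|=(1+o(1))\alpha\sqrt d$ and $\|W^{(0)}\|_{\rm op}\le2\alpha\sqrt d$. After the neurons are projected off $\mathrm{span}(\mu,\xi_1,\dots,\xi_n)$, the smallest singular value of $W^{(0)}$ is at least $\alpha\sqrt d/2$.

*Proof.* Items 1–3 follow from Hoeffding's inequality and Gaussian and chi-square tail bounds.

Let $\Gamma$ be the Gram matrix of $\mu/\|\mu\|,\xi_1/\varsigma_1,\dots,\xi_n/\varsigma_n$. The inner products of $w_r^{(0)}$ with these vectors equal $\alpha\Gamma^{1/2}g_r$, where $g_r$ is standard Gaussian and independent of the data. By item 2,
$$\|\Gamma^{1/2}-I\|_{\rm op}\le\|\Gamma-I\|_{\rm op}\le Cn\sqrt{\log n/d}.$$
Replacing $\Gamma^{1/2}$ by $I$ therefore changes each entry by at most $C\alpha n^{3/2}d^{-1/2}\log n=o(\Delta)$. This gives item 4.

Item 5 is the law of large numbers. For item 6, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the deviation of each empirical tail function by $C\sqrt{\log n/n}$. Integrate this up to $C\sqrt{\log n}$, beyond which the Gaussian tail is negligible. Item 7 follows from chi-square concentration and the standard bounds on the extreme singular values of a Gaussian matrix, since $m+n=o(d)$. ∎

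We work on this event. Assumption 4.1(4)–(5) then gives
$$\lambda_y\le0.55\,\bar\eta n\|\mu\|^2\max_{i:\,y_i=y}p_i\le\bar\eta\max_{i:\,y_i=y}p_i . \tag{4}$$
Write $M_y=\alpha\|\mu\|\Pi_y$.

**Lemma B.2.** Let $T\le T^*$ and suppose that all times $t<T$ are regular. Then the following hold for $t\le T$.

(a) $|b_{ri}|\le\Delta$ and $\sum_j|E_{ij}\rho_{rj}|\le\Delta/2$.

(b) Both $[yA_r]_+$ and $\gamma_r^y$ are at most $(|g_{r0}|+1)M_y$. If $yg_{r0}\ge1$, then $\gamma_r^{-y}=0$ and $yA_r\ge M_y/2$. Consequently, $M_y^2/40\le S_y\le6M_y^2$.

(c) $M_y\le C\sqrt{\log n}$, $\|h_i\|_m\le C\log n$ and $|v_{ri}|+|\rho_{ri}|\le C\sqrt m\log n$.

Moreover, $\sum_{t<T}\mathcal L(W^{(t)})\le CT_0\log n$.

*Proof.* We use induction with the weaker hypothesis that $|\rho_{ri}|\le\sqrt m\log^2n$ and $M_\pm\le\log n$ at all times up to $t$. It holds at $t=0$.

*Part (b).* By (2),
$$\big|A_r-\alpha\|\mu\|g_{r0}-\gamma_r^++\gamma_r^-\big|\le2\Delta\|\mu\|\le\alpha\|\mu\|/2 .$$
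Thus $[yA_r]_+\le\alpha\|\mu\|(|g_{r0}|+1)+\gamma_r^y$. The right side grows by a factor of at most $1+\lambda_y$ per step, which gives the upper bounds.

If $yg_{r0}\ge1$ and $\gamma_r^{-y}=0$, then $yA_r\ge\alpha\|\mu\|/2+\gamma_r^y>0$. So $\gamma_r^{-y}$ stays zero, and this lower bound grows by a factor of at least $1+\lambda_y$. Lemma B.1(5) gives the bounds on $S_y$.

*Part (a).* The second bound follows from (2). For the first, Lemma B.1(3) and Assumption 4.1(3) give
$$|b_{ri}|\le C\sigma_\epsilon\sqrt{\log n}\Big(\alpha\sqrt d+\frac{\log^{3/2}n}{\|\mu\|}+n\sqrt m\log^2n\Big)\le\Delta .$$

*Part (c).* Let $t<T$. At a regular time,
$$F_{i0}-F_{ij}\ge S_{y_i}+N_i/2-\sqrt{N_i}-1\ge S_{y_i}+N_i/4-2 .$$
Hence
$$p_i\le n\exp(2-S_{y_i}-N_i/4). \tag{5}$$
Once $M_y$ exceeds a large constant times $\sqrt{\log n}$, part (b), (4) and (5) give $\lambda_y\le\bar\eta n^{-3K}$. The remaining steps then at most double $M_y$, and so does any single step. Therefore $M_y\le C\sqrt{\log n}$ up to time $t+1$. By (3), $\|u_i-v_i\|_m\le C\log n$ up to time $t$.

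One step increases $\|[v_i]_+\|_m$ by at most $2\bar\eta p_i(\sqrt{N_i}+1)$. By (5), this is always at most $1$, and it is at most $\bar\eta n^{-3K}$ when $\sqrt{N_i}\ge\log n$. The latter case holds whenever $\|[v_i]_+\|_m$ exceeds a large constant times $\log n$. Thus $\|[v_i]_+\|_m\le C\log n$ up to time $t+1$.

Finally, $v_{ri}$ can decrease only when $u_{ri}>0$, which requires $v_{ri}\ge-C\sqrt m\log n$. It then decreases by at most $2\bar\eta\max_jh_{rj}\le C\sqrt m\log n$. This bounds $|v_{ri}|$ and $|\rho_{ri}|$ and closes the induction. The bound on $h_i$ follows from $\|h_i\|_m\le\|[v_i]_+\|_m+\|u_i-v_i\|_m$.

*The loss.* At regular times $\mathcal L_i\le\log(1+e^2n)$, so $\mathcal L_i\le(1+\mathcal L_i)p_i\le Cp_i\log n$. Therefore
$$\mathcal L\le\frac{C\log n}{\bar\eta n\|\mu\|^2}(\lambda_++\lambda_-).$$
Since $\alpha\|\mu\|\ge n^{-K}$, part (c) gives $\sum_{t<T}\lambda_y^{(t)}\le2\log\Pi_y^{(T)}\le C\log n$. ∎

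Part 1 of each theorem therefore follows, by averaging over $[T/2,T)$, once all times before $T^*$ are shown to be regular. Lemma B.2(b) also yields
$$\Pi_y\le\sqrt m/\alpha\quad\Longrightarrow\quad|\gamma_r^y\phi_i|\le C\sqrt{m/d}\,\log n\le\Delta/2 . \tag{6}$$

**Lemma B.3.** Suppose that $t\le T^*$, that all earlier times are regular, and that $\Pi_\pm^{(t)}\le\sqrt m/\alpha$. Then at time $t$,
$$|u_{ri}-v_{ri}|\le\Delta,\qquad \big|h_{ri}/Y_i-[g_{ri}-\Theta_{ri}]_+\big|\le5\iota .$$

*Proof.* The first bound holds at all times up to $t$ by (3), (6) and Lemma B.2(a). Drop the indices $r,i$, write time as a subscript, and set
$$z_k=[v_k]_+/Y_k,\qquad a_k=\Theta_{k+1}-\Theta_k\ge0,\qquad e_k=2\Delta(1/Y_k-1/Y_{k+1}).$$
The $e_k$ sum to at most $2\iota$.

If $u_k>0$, then $|[u_k+b_k]_+-[v_k]_+|\le2\Delta$, and the update gives
$$z_k-a_k-e_k\le z_{k+1}\le[z_k-a_k]_++e_k .$$
The lower bound here is trivial when $v_k\le0$. If $u_k\le0$, then $v_{k+1}=v_k\le\Delta$, so $z_k-e_k\le z_{k+1}\le\iota$.

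Induction yields $|z_t-[z_0-\Theta_t]_+|\le3\iota$. It remains to use $|z_0-[g]_+|\le\iota$ and $|h_t/Y_t-z_t|\le\iota$. ∎

## C First Stage

We use $\Psi'=-Q$, $H'=-\Psi$, and the following standard Gaussian estimates for $\theta\ge0$:
$$H\le\Psi\le Q,\qquad \Psi^2\le2HQ,\qquad Q\asymp(1+\theta)\Psi\asymp(1+\theta)^2H\asymp\frac{e^{-\theta^2/2}}{1+\theta}. \tag{7}$$
A subscript $y$ on $Q$, $\Psi$ or $H$ denotes evaluation at $\theta_y$.

### C.1 The Attrition Equations: Proof of Lemma 5.2

By (1), $H_-'=-\Lambda\Psi_+\Psi_-$ and $H_+'=\omega e^{-2\delta s}H_-'$. Since $H(0)=1/4$, integration by parts gives
$$H_+(s)=\omega e^{-2\delta s}H_-(s)+2\delta\omega\int_0^se^{-2\delta x}H_-(x)\,dx-\frac{\omega-1}4 . \tag{8}$$
For $x\le1$, we have $\Lambda\le1.08$ and $\Psi_+\Psi_-\le1/(2\pi)$. Hence $\int_0^1H_-\ge\frac14-\frac{1.08}{4\pi}>0.164$. Also $e^{-2\delta}\ge0.9$ and $\omega-1\le\delta$. Thus
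$$H_+(s)\ge e^{-2\delta s}H_-(s)+\delta/25\qquad(s\ge1). \tag{9}$$
It follows that $\theta_-'\ge\delta e^{\delta s}/25$ for $s\ge1$, which proves the lower bound on $\theta_-(s_1)$.

By (7) and (9), $(1/H_-)'\ge\Lambda H_+/H_-\ge e^{-\delta s}$ for $s\ge1$. Since $1/H_-(1)\ge4$,
$$\frac1{H_-(s)}\ge\int_0^se^{-\delta x}dx\ge\frac s{1+\delta s}.$$
For $1\le s\le s_1$, we have $\delta s\le\beta\ell$ and $\log s\le C\ell$. So $H_-(s)\le1/s+\delta\le C\ell/s$ and $\int_0^sH_-\le C\ell$. Equation (8) now gives $H_+(s)\le C\ell^2/s$.

Considering $\theta\le2\sqrt\ell$ and $\theta>2\sqrt\ell$ separately in (7) shows that $Q\le C\ell H+(\log n)^{-2}$. This proves the bound on $Q_\pm$. Integrating (1), with $\Psi\le Q$ and $1\le\Lambda\le2(\log n)^\beta$, gives the upper bounds on $\theta_\pm(s_1)$. ∎

### C.2 Tracking Gradient Descent: Proof of Lemma 5.3

The bound on $\Pi_\pm$ follows from (4) and $s_1\le L$. Let $\chi=e^{-\ell^5}$, which exceeds every fixed negative power of $n$.

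Suppose all times before $t\le t_1$ are regular. We have $Y_i\le\alpha\Lambda e^s\le2e^{\beta\ell-\ell^5}$. Lemmas B.2 and B.3 give $S_y\le6\|\mu\|^2\le11/n$ and $h_{ri}\le CY_i\sqrt{\log n}$. So every logit lies in $[0,\chi]$. Therefore $t$ is regular, and
$$p_i=1-O(1/n),\qquad p_{ij}=(1+O(\chi))/n_{-y_i}.$$
The estimate for $Y_i$ follows by taking logarithms, since $s_1(\bar\eta+1/n)=O(\iota)$.

Let $D_y=\max_{r,\,i:\,y_i=y}|\Theta_{ri}-\theta_y|$, $J_+=(1+\delta)/\Lambda$ and $J_-=\Lambda$. By Lemma B.3, for $y_i=y$, one step increases $\Theta_{ri}$ by
$$\bar\eta J_y\Big(\frac1{n_{-y}}\sum_{j:\,y_j=-y}[g_{rj}-\Theta_{rj}]_++O(\chi)\Big).$$
Over the same interval, $\theta_y$ increases by $\bar\eta J_y(\Psi_{-y}+O(\chi))$. While $D_{-y}\le1$, Lemma B.1(6) shows that the displayed average differs from $\Psi_{-y}$ by at most $(Q_{-y}+D_{-y})D_{-y}+n^{-1/3}$.

Set $D=\max\{\Lambda D_+,D_-\}$. As long as $D\le(\log n)^{-2}$, Lemma 5.2 gives
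$$D^{(t+1)}\le e^{\delta\bar\eta}\Big[\Big(1+\frac{C\bar\eta\ell^3}{1+s}\Big)D^{(t)}+C\bar\eta\Lambda\chi\Big].$$
Since $D^{(0)}=0$, iterating yields $D\le e^{C\ell^4}\chi\le(\log n)^{-2}$ throughout the first stage. ∎

## D Below the Threshold: Proof of Theorem 4.3

### D.1 Second Stage

Here $s_1=L-\ell^5-O(\bar\eta)$. In this section, $\theta_y,Q_y,\Psi_y,H_y$ denote values at $s_1$. Lemma 5.2 and (7) give
$$Q_\pm\le\frac{C\ell^3}{\log n},\qquad \log\frac1{H_+}\le C\ell^8,\qquad \log\frac1{H_-}\le(\log n)^{2\beta+o(1)}=o(\log n). \tag{10}$$
In particular, $H_\pm$ and $\Psi_\pm$ are $n^{-o(1)}$.

For a sample $i$ of class $y$, define vectors in $\mathbb R^m$ by
$$f_i^{(t)}=[g_i-\Theta_i^{(t)}]_+,\qquad \overline f_i=[g_i-\theta_y+(\log n)^{-2}]_+,\qquad \underline f_i=[g_i-\theta_y-(\log n)^{-2}]_+ .$$
Lemma 5.3 and monotonicity give $f_i^{(t_1)}\ge\underline f_i$, and $f_i^{(t)}\le\overline f_i$ for all $t\ge t_1$.

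By Bernstein's inequality, with probability $1-o(1)$, all the following empirical moments are within $m^{-1/3}$ of their means. The shifts by $(\log n)^{-2}$ change these means by factors $1+o(1)$, by (7). Hence, for $y_j\ne y_i=y$,
$$\|\overline f_i\|_m^2,\ \|\underline f_i\|_m^2=(2+o(1))H_y,\qquad \langle\overline f_i,\overline f_j\rangle_m=(1+o(1))\Psi_+\Psi_- .$$

Let $\psi_i=\langle\overline f_i,f_i\rangle_m$, so that $\psi_i^{(t_1)}\ge(2-o(1))H_y$. We prove by induction on $t\in[t_1,T^*]$ that all times before $t$ are regular and that
$$\psi_i\ge H_{y_i}\ \text{ for all }i,\qquad \Pi_\pm\le\alpha^{-0.55n\|\mu\|^2}. \tag{11}$$
This holds at $t_1$. Assume it up to some $t<T^*$.

**Norms and signal gain.** Cauchy–Schwarz gives $\|f_i\|_m\ge\psi_i/\|\overline f_i\|_m$. Together with Lemmas B.3 and B.2(c), this yields
$$\tfrac13Y_i^2H_y\le N_i\le3Y_i^2H_y,\qquad Y_i\le C\log n/\sqrt{H_y}. \tag{12}$$
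By (10) and (12),
$$\sum_{k\le t}\eta_ip_i^{(k)}\le(1+o(1))\log(Y_i^{(t)}/\alpha)+2\bar\eta\le(1+o(1))L .$$
Thus $\log\Pi_y^{(t+1)}\le(1/2+o(1))n\|\mu\|^2L$, which is the second part of (11) at time $t+1$.

**Reduction to the remaining erosion.** Define
$$R_i=\frac{\Psi_+\Psi_-}{H_y}\cdot\frac{\max_{j:\,y_j\ne y}Y_j}{Y_i}.$$
Lemma B.3 gives $\langle\overline f_i,h_j\rangle_m\le2Y_j\Psi_+\Psi_-$ and $F_{ij}\le2Y_iY_j\Psi_+\Psi_-$. Hence, for $t_1\le k\le t$,
$$F_{ij}^{(k)}\le6R_i^{(k)}N_i^{(k)},\qquad \psi_i^{(k+1)}\ge\psi_i^{(k)}-2H_y\,\eta_ip_i^{(k)}R_i^{(k)} .$$
The induction therefore closes if, uniformly in $i$ and $t$,
$$\max_{t_1\le k\le t}R_i^{(k)}=o(1),\qquad \sum_{k=t_1}^t\eta_ip_i^{(k)}R_i^{(k)}=o(1). \tag{13}$$
Call a time *early* for $i$ if $Y_i^2H_y\le\frac1{10}\log n$, and *late* otherwise. The early times form an initial segment.

**Early times.** By (11), $S_y\le11/n$. So $F_{i0}\le0.3\log n+1$ and $p_i\ge1-n^{-1/2}$. At an early time $k$, with $s=\bar\eta k$, this gives $\log(Y_i/\alpha)\ge(1-3n^{-c})s$. Consequently,
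$$s\le L+\ell+\tfrac12\log(1/H_y)=(1+o(1))L,\qquad Y_i\ge\alpha e^s/2 . \tag{14}$$
We always have $Y_j\le2\alpha e^{(1+\delta)s}$, so $Y_j/Y_i\le4e^{\delta s}\le(\log n)^{\beta+o(1)}$. By (7) and Lemma 5.2,
$$\Psi_+\Psi_-/H_y\le C(1+\theta_y)Q_{-y}\le(\log n)^{\beta-1+o(1)} .$$
Thus $R_i\le(\log n)^{2\beta-1+o(1)}=o(1)$.

The early times with $s\le L+\ell^9$ span an interval of length $O(\ell^9)$ in $s$. They contribute at most $(\log n)^{2\beta-1+o(1)}$ to the sum in (13).

By (10) and (14), only class $-$ can have early times with $s>L+\ell^9$. Its negatives satisfy $Y_j\le e^{C\ell^8}$ by (12). Then $R_i\le2e^{C\ell^8+L-s}$, so these times also contribute $o(1)$.

**Late times.** By (12), (7) and (10),
$$R_i\le C\sqrt{\log n}\,\frac{\Psi_+\Psi_-}{\sqrt{H_+H_-}}\le C\sqrt{Q_+Q_-\log n}\le\frac{C\ell^3}{\sqrt{\log n}} .$$
During the late times, $Y_i$ grows by a factor of at most $C\sqrt{\log n}$. Hence $\sum\eta_ip_i\le C\ell$ over those times, and their contribution is $o(1)$.

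This proves (13) and completes the induction. Part 1 of the theorem follows from Lemma B.2.

### D.2 Downstream Task Performance

Training does not change the components of the neurons orthogonal to $\mathrm{span}(\mu,\xi_1,\dots,\xi_n)$. So $\|\sum_ra_rw_r\|\ge\frac12\alpha\sqrt d\,\|a\|$ for every $a\in\mathbb R^m$. With $\Pi=\max_y\Pi_y$, Lemma B.2(b) gives
$$\Big|\Big\langle\sum_ra_rw_r,\mu\Big\rangle\Big|\le\|a\|\sqrt{m(S_++S_-)}\le\|a\|\sqrt{12m}\,\alpha\|\mu\|\Pi .$$
Therefore $\|P_W\nu\|\le7\Pi\sqrt{m/d}\,\|\nu\|$. Part 2 follows from (11) and Proposition 4.2. ∎

## E Above the Threshold: Proof of Theorem 4.4

### E.1 Second Stage

Here $\delta s_1\ge\beta\ell-o(1)$. By Lemma 5.2,
$$\theta_-(s_1)\ge(\log n)^\beta/30>\max_{r,i}g_{ri}+1 .$$
Let $Z=\alpha\varsigma e^{(1+\delta)s_1}$, which lies in $[\alpha,1]$. Lemmas 5.3 and B.3 give $h_{ri}^{(t_1)}\le6\iota Z$ for every neuron $r$ and every sample $i$ of class $-$.

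Call a sample $i$ of class $+$ a *guard* of neuron $r$ if
$$g_{ri}\ge\theta_+(s_1)+3\qquad\text{and}\qquad(\phi_i\le0\ \text{ or }\ g_{r0}\ge1).$$
Let $q=Q(\theta_+(s_1)+3)$, so that $q\ge e^{-C\ell^8}=n^{-o(1)}$. By Chernoff bounds, with probability $1-o(1)$, each neuron has at least $qn/10$ guards and each sample of class $+$ guards some neuron. Every guard has $v_{ri}^{(t_1)}\ge2Z$ by Lemmas 5.3 and B.3.

We prove by induction on $t\in[t_1,T^*]$ that all times before $t$ are regular and that:

- **(I)** $h_{ri}\le10\iota Z$ for every $r$ and every $i$ of class $-$.
- **(II)** $v_{ri}\ge2Z\prod_{t_1\le k<t}\big(1+(1-6\iota)\eta_ip_i^{(k)}\big)$ for every guard $i$ of $r$.
- **(III)** $\Pi_+\le\sqrt m/\alpha$.

These hold at $t_1$. Assume them up to some $t<T^*$. By (I) and Lemma B.2(c), every negative pair has $F_{ij}\le C\iota\log n=o(1)$. So $t$ is regular, and Lemma B.2 applies up to time $t+1$.

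**Proof of (II).** For a guard, either $\phi_i\le0$ or $\gamma_r^-=0$, so $-\gamma_r^-\phi_i\ge0$. Equations (3) and (6) give $u_{ri}\ge v_{ri}-\Delta\ge Z$. Using (I) and $\Delta\le\iota Z$,
$$G_{ri}\ge p_i(v_{ri}-2\Delta-10\iota Z)\ge(1-6\iota)p_iv_{ri}.$$

**Proof of (III).** Each sample $i$ of class $+$ guards some neuron $r$, and $v_{ri}^{(t+1)}\le C\sqrt m\log n$. By (II) at time $t+1$,
$$\sum_{k=t_1}^t\eta_ip_i^{(k)}\le(1+o(1))\log\frac{C\sqrt m\log n}{Z}.$$
The first stage adds at most $(1+\delta)s_1\le\log(Z/\alpha)$ to this sum. Since $n_+\|\mu\|^2\le0.9+o(1)$, we obtain
$$\log\Pi_+^{(t+1)}\le(0.9+o(1))\log(\sqrt m/\alpha).$$

**Proof of (I).** Fix $i$ in class $-$. We remove the contribution of class $+$ from its pre-activation and set
$$\bar u_{ri}=u_{ri}-\gamma_r^+\phi_i-\sum_{j:\,y_j=+1}E_{ij}\rho_{rj}.$$
By (III), (6) and Lemma B.2(a), $|\bar u_{ri}-u_{ri}|\le\Delta$ up to time $t+1$. One step changes $\bar u_{ri}$ by
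$$\bar\eta G_{ri}+\bar\eta\sum_{j:\,y_j=-1}E_{ij}G_{rj}-\lambda_-[-A_r]_+\phi_i . \tag{15}$$

By (I), every sample of class $-$ has positive logit $S_-+o(1)$ and negative logits $o(1)$. Hence $p_j\le2p_i$ for all $j$ of class $-$, and $p_{ij}\ge p_i/(2n)$ for all $j$ of class $+$. Lemma B.2 gives $|G_{rj}|\le Cp_j\sqrt m\log n$ and $|A_r|\le C\log n$. By (2), the last two terms of (15) have total magnitude at most
$$C\bar\eta p_i\Big(n\sqrt{m/d}+n\|\mu\|/\sqrt d\Big)\log^{3/2}n\le\bar\eta p_i\Delta .$$

If $u_{ri}>0$, the guards of neuron $r$ give
$$G_{ri}\le p_i\big(10\iota Z+\Delta-qZ/20\big)\le-p_i\Delta,$$
so $\bar u_{ri}$ does not increase. If $u_{ri}\le0$, then $\bar u_{ri}\le\Delta$, and its next value is at most $2\Delta$. The same reasoning applies at every step since $t_1$. Therefore
$$\bar u_{ri}^{(t+1)}\le\max\{\bar u_{ri}^{(t_1)},2\Delta\}\le7\iota Z,$$
which proves (I).

The induction is complete, and part 1 of the theorem follows from Lemma B.2.

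**Signal learning.** While $M_-\le1$, we have $S_-\le6$. By Lemma 5.3 and (I), every sample of class $-$ then has $p_i\ge1/2$. So $\log(1+\lambda_-)\ge\bar\eta n\|\mu\|^2/10$. Since $M_-^{(0)}\ge n^{-K}$ and $M_-$ is nondecreasing,
$$M_-^{(t)}\ge1\qquad\text{for all }t\in[T_0,T^*]. \tag{16}$$

### E.2 Downstream Task Performance

Fix $t\in[T_0,T^*]$, and note that $T_0\ge t_1$. We construct a head from one neuron that has learned the signal and a group of neurons that serves as an intercept. For every $r$, Lemma B.2(c) gives
$$\Big\|\sum_i\rho_{ri}\xi_i/\varsigma_i^2\Big\|\le C\sqrt{nm}\log n=o(\alpha\sqrt d). \tag{17}$$

**The signal neuron.** Choose $r_*$ with $g_{r_*0}\le-1$. By (16) and Lemma B.2(b), $A_{r_*}\le-1/2$. Put $a_*=\kappa|A_{r_*}|$. By (17), the component of $w_{r_*}$ orthogonal to $\mu$ has norm at most $2\alpha\sqrt d$. Hence
$$\frac{\sigma_\xi\|w_{r_*}\|}{a_*}\le\frac{\sigma_\xi}{\|\nu\|}+\frac{4\alpha}\kappa . \tag{18}$$

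**The intercept.** Let $\mathcal R=\{r:g_{r0}\ge1\}$. These neurons have $A_r>0$ and $\gamma_r^-=0$. By (III) and (17), they satisfy $\|w_r-w_r^{(0)}\|=o(\alpha\sqrt d)$. Define
$$B(\zeta)=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}[\langle w_r,\zeta\rangle]_+ .$$
Its mean is $(1+o(1))\alpha/\sqrt{2\pi}$. Its Lipschitz constant is at most
$$\|W^{(0)}\|_{\rm op}/\sqrt{|\mathcal R|}+\max_{r\in\mathcal R}\|w_r-w_r^{(0)}\|=o(\alpha\sqrt d).$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,B=o(\alpha^2)$. So there is a sequence $\vartheta\to0$, independent of $t$, such that $|B/\mathbb EB-1|\le\vartheta$ with probability $1-o(1)$.

**The head.** Take
$$f(x)=\frac{(1-\vartheta)a_*}{|\mathcal R|\,\mathbb EB}\sum_{r\in\mathcal R}\mathbf h_r(x)-\mathbf h_{r_*}(x),$$
and work on the event $|B/\mathbb EB-1|\le\vartheta$.

If $y=-1$, the signal patch activates no neuron of $\mathcal R$, and $\mathbf h_{r_*}(x)\ge a_*$. So $f(x)\le-\vartheta^2a_*<0$.

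If $y=+1$, the signal patch does not activate $r_*$. So $f(x)\ge(1-\vartheta)^2a_*-[\langle w_{r_*},\zeta\rangle]_+$.

Using (18),
$$\mathcal E_\nu(W^{(t)})\le\frac12Q\Big(\frac{(1-\vartheta)^2}{\sigma_\xi/\|\nu\|+4\alpha/\kappa}\Big)+o(1)=\frac12Q\Big(\frac{\|\nu\|}{\sigma_\xi}\Big)+o(1).$$
The last step holds because $\alpha/\kappa\to0$, the map $z\mapsto Q(1/z)$ is uniformly continuous on $(0,\infty)$, and $\sup_{z\ge0}|Q((1-\vartheta)^2z)-Q(z)|\to0$. Proposition 4.2 gives the matching lower bound. ∎
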